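\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gm}{\vec{\mu}}
\newcommand{\vm}{\vec{m}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dch}{d_{\mathrm{chordal}}}
\newcommand{\dang}{d_{\text{max-angular}}}

\begin{document}

\title[The geometric median of a random edge cloud]{A short proof of concentration for the geometric median of a random edge cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
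A walk in $\R^d$ with fixed edgelengths can be closed by recentering its edge directions at their geometric median, provided that this median lies in the open unit ball. Cantarella, Chapman, Reiter and Shonkwiler proved an explicit tail bound for the norm of the median when $d\ge2$ and the directions are independent and uniform. We give a short, self-contained proof of their theorem. It improves the prefactor from $2d$ to $4$, removes a term from the exponent, and extends the range of the deviation parameter from $t<1/200$ to $t\le 1/20$. The proof consists of one deterministic inequality, found by integrating along a ray, and one elementary estimate for the length of a random walk, used twice. We also recover, on their original ranges, their bounds on the angular distance to closure and (for suitably normalized edgelengths) the chordal distance to closure, as well as their Nakagami limit law for unit edgelengths.
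\end{abstract}

\maketitle

\section{Introduction}

A chain of rigid links pointing in independent random directions is a classical model of a flexible polymer~\cite{Flory}. Ring polymers are harder to study, because the requirement that the chain close up couples all of the links. One way to compare the two models is to ask how far the links of an open chain must be turned in order to close it. Cantarella, Chapman, Reiter and Shonkwiler~\cite{CCRS} showed that the answer is controlled by the geometric median of the link directions, and that this median is very likely to be near the origin. The purpose of this paper is to give a short proof of the latter fact.

We keep their notation. Throughout, $d\ge2$, and a walk $\pmb{x}$ in $\R^d$ has fixed edgelengths $w_1,\dots,w_n>0$ and directions $\hat x_1,\dots,\hat x_n\in S^{d-1}$. The pairs $(w_i,\hat x_i)$ form its \emph{edge cloud}. With $\omega_i=w_i/\sum_j w_j$, a \emph{geometric median} $\gm$ of the edge cloud is a minimizer of
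\[
\Ad(\vec y)=\sum_i\omega_i\norm{\hat x_i-\vec y}.
\]
If there are several minimizers, our bounds apply to all of them at once. In every probabilistic statement the $\hat x_i$ are independent and uniform on $S^{d-1}$. We write
\[
\beta=\frac{d-1}{d},\qquad \kappa=\beta-\frac{3}{20},\qquad \Omega=\max_i\omega_i,\qquad \sigma^2=\sum_i\omega_i^2=\frac{1+n^2\Var\omega_i}{n}.
\]
Here is the main theorem of~\cite{CCRS}.

\begin{theorem}[{\cite[Theorem 18]{CCRS}}]\label{thm:original}
For $0<t<5/1000$,
\[
\PP\left(\norm{\gm}<\frac{t}{\kappa}\right)\ge1-2d\exp\left(-\frac{3nt^2}{2nt\Omega\sqrt d+6(1+n^2\Var\omega_i)}\right).
\]
For equal edgelengths in $\R^3$ and the same range of $t$, $\PP(\norm{\gm}<t)\ge1-6\exp(-nt^2/9)$.
\end{theorem}

Our main result (Theorem~\ref{thm:main}) is the stronger inequality
\[
\PP\left(\norm{\gm}<\frac{t}{\beta-3t}\right)\ge1-4\exp\left(-\frac{t^2}{2\sigma^2}\right)\qquad\text{for }0<t<\frac{\beta}{3}.
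\]
Its proof, and the deduction of Theorem~\ref{thm:original}, are contained in Section~\ref{sec:concentration}. They use only one-variable calculus, convexity and Markov's inequality.

The original proof is the only one we know of. It bounds the gradient of $\Ad$ at the origin by the scalar Bernstein inequality and the Hessian by the matrix Bernstein inequality~\cite{Tropp}. It then estimates how the Hessian changes near the origin, traps $\gm$ in a small ball using the Poincar\'e--Hopf theorem, and bootstraps. We keep from~\cite{CCRS} the idea of studying two derivatives of $\Ad$ along a ray, but need none of these five steps. In their place we use the inequality
\[
\left(\beta-\norm{W}-2\norm{\vm}\right)\norm{\gm}\le\norm{\vm},
\]
where $\vm$ is the center of mass of the edge cloud and $W$ is its centered second moment matrix. It holds for every edge cloud. Both $\vm$ and $W$ are endpoints of random walks with steps of length at most $\omega_i$, so a single tail bound handles both.

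These ingredients have precedents. The tail bound is a special case of a theorem of Pinelis~\cite[Theorem~3.5]{Pinelis} (see also~\cite{KS}), and we include a proof of that case. Applying such bounds to second moment matrices in the Frobenius norm is standard in learning theory~\cite{RBD}. Locating a minimizer by integrating a multiplicative bound on the second derivative is the method of self-concordant analysis~\cite{Bach,OB}. Growth estimates for $\Ad$ with general data are given by Minsker and Strawn~\cite[Theorem~2.3]{MS} and Sch\"otz~\cite{Schoetz}. The paper~\cite{MS} also proves deviation bounds for medians of i.i.d.\ samples by empirical process methods. None of these results is assumed below.

Last, we return to the distance from a random walk to the closed polygons. Section~\ref{sec:distances} recovers the tail bounds of~\cite[Corollaries 19 and 21]{CCRS}, the first under a normalization of the edgelengths that includes unit edges. Section~\ref{sec:asymptotics} recovers the limit law for unit edges in~\cite[Proposition~10]{CCRS}.

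\section{Closing a walk with the geometric median}

We first recall from~\cite{CCRS} why the size of $\gm$ matters. This section is not needed for the proof of the main theorem.

Let $\Pol(n,d,w)$ be the set of closed walks, those with $\sum\omega_i\hat x_i=\vec0$. Two walks with the same edgelengths are compared using
\[
\dch(\pmb x,\pmb y)=\Big(\sum w_i^2\norm{\hat x_i-\hat y_i}^2\Big)^{1/2}
\quad\text{and}\quad
\dang(\pmb x,\pmb y)=\max_i\angle(\hat x_i,\hat y_i).
\]

\begin{lemma}[{cf.\ \cite[Propositions 6 and 12]{CCRS}}]\label{lem:closure}
If $\norm{\gm}<1$, the walk $\pmb y$ with directions $\hat y_i=(\hat x_i-\gm)/\norm{\hat x_i-\gm}$ is closed, and
\[
\dang(\pmb x,\pmb y)\le\arcsin\norm{\gm},\qquad
\dch(\pmb x,\pmb y)\le\Big(\sum w_i^2\Big)^{1/2}\arcsin\norm{\gm}.
\]
\end{lemma}

\begin{proof}
The function $\Ad$ is differentiable at its minimizer $\gm$, with gradient $-\sum\omega_i\hat y_i$, so $\pmb y$ is closed. The angle between $\hat x_i$ and $\hat y_i$ is acute because $\ip{\hat x_i}{\hat x_i-\gm}>0$. Its sine is the distance from $\hat x_i$ to the line $\R\hat y_i$. That line contains $\hat x_i-\gm$, so the sine is at most $\norm{\gm}$. The chordal bound follows because a chord is no longer than its arc.
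\end{proof}

\section{A concentration inequality for $\norm{\gm}$}\label{sec:concentration}

\subsection{Strategy}

We will see that $\gm$ is small whenever the first two moments of the edge cloud are close to those of the whole sphere. Set
\[
\vm=\sum\omega_i\hat x_i\qquad\text{and}\qquad W=\sum\omega_i\Big(\hat x_i\hat x_i^T-\frac1dI_d\Big).
\]
Matrices carry the Frobenius norm $\norm{A}^2=\operatorname{tr}A^TA$, which makes them a Euclidean space. We first bound $\norm{\gm}$ in terms of $\norm{\vm}$ and $\norm{W}$, and then show that these two norms are probably small.

\subsection{A deterministic bound on $\norm{\gm}$}

\begin{proposition}\label{prop:deterministic}
Every geometric median of every edge cloud satisfies
\[
\left(\beta-\norm{W}-2\norm{\vm}\right)\norm{\gm}\le\norm{\vm}.
\]
\end{proposition}

\begin{proof}
We may assume that $\gm=r\hat u$ with $r>0$ and $\norm{\hat u}=1$. Put $c_i=\ip{\hat x_i}{\hat u}$ and
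\[
f(z)=\Ad(z\hat u)=\sum\omega_i\sqrt{(z-c_i)^2+1-c_i^2}.
\]
This function is convex and has a minimum at $r$. It is strictly increasing for $z\ge1$, so $r\le1$. On $[0,r)$ it is therefore smooth, with $f'\le0$. Differentiating gives $f'(0)=-\ip{\vm}{\hat u}$ and
\[
f''(z)=\sum\omega_i\frac{1-c_i^2}{\norm{\hat x_i-z\hat u}^3}\ge\frac{h}{(1+z)^3},\qquad\text{where } h=\sum\omega_i(1-c_i^2)\ge0.
\]
Hence
\[
\norm{\vm}\ge-f'(0)\ge\int_0^rf''(z)\,dz\ge h\,\frac{r(2+r)}{2(1+r)^2}\ge h\,\frac{r}{1+2r},
\]
the last step because $(2+r)(1+2r)\ge2(1+r)^2$. Since $h=\beta-\ip{W\hat u}{\hat u}\ge\beta-\norm{W}$, we get $(1+2r)\norm{\vm}\ge(\beta-\norm{W})r$, which is the claim.
\end{proof}

\subsection{A probabilistic bound on $\norm{\vm}$ and $\norm{W}$}

The next lemma is the special case of Pinelis' theorem that we need. The use of $\cosh$ follows~\cite{Pinelis}, and the comparison with a chord is Hoeffding's~\cite{Hoeffding}.

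\begin{lemma}\label{lem:walk}
Let $X_1,\dots,X_n$ be independent random vectors in a Euclidean space, with $\EE X_i=0$ and $\norm{X_i}\le\omega_i$. Then $S=\sum X_i$ satisfies $\PP(\norm{S}\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $F(q)=\cosh\sqrt q=\sum_k q^k/(2k)!$ is increasing and convex on $[0,\infty)$. Let $\vec v$ be a fixed vector of norm $a$, and let $X$ have mean zero and $\norm{X}\le b$. The variable $Q=a^2+b^2+2\ip{\vec v}{X}$ is at least $\norm{\vec v+X}^2$. It lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. Bounding $F$ by its chord over the interval,
\[
\EE\cosh\norm{\vec v+X}\le\EE F(Q)\le\frac{\cosh(a-b)+\cosh(a+b)}{2}=\cosh a\,\cosh b.
\]
For $\lambda>0$, apply this to the steps $\lambda X_i$ one at a time, conditioning on the earlier steps. We obtain
\[
\EE\cosh(\lambda\norm{S})\le\prod\cosh(\lambda\omega_i)\le e^{\lambda^2\sigma^2/2}.
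\]
Since $\cosh\lambda t\ge e^{\lambda t}/2$, Markov's inequality with $\lambda=t/\sigma^2$ finishes the proof.
\end{proof}

\subsection{The tail bound}

\begin{theorem}\label{thm:main}
Let $d\ge2$, let the $\hat x_i$ be independent and uniform on $S^{d-1}$, and let the $\omega_i>0$ sum to $1$. For $0<t<\beta/3$,
\[
\PP\left(\norm{\gm}<\frac{t}{\beta-3t}\right)\ge1-4\exp\left(-\frac{t^2}{2\sigma^2}\right).
\]
\end{theorem}

\begin{proof}
By symmetry, $\EE\hat x_i=\vec0$ and $\EE\hat x_i\hat x_i^T=\frac1dI_d$. Also $\norm{\hat x_i\hat x_i^T-\frac1dI_d}^2=1-\frac1d\le1$. So Lemma~\ref{lem:walk} applies to both $\vm$ and $W$, and with probability at least $1-4e^{-t^2/(2\sigma^2)}$ both have norm less than $t$. When they do, Proposition~\ref{prop:deterministic} gives $(\beta-3t)\norm{\gm}<t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
For $0<t\le1/20$ we have $\beta-3t\ge\kappa>0$, so
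\begin{equation}\label{eq:kappa}
\PP\left(\norm{\gm}<t/\kappa\right)\ge1-4e^{-t^2/(2\sigma^2)}.
\end{equation}
This gives the first statement, because $4\le2d$ and
\[
\frac{t^2}{2\sigma^2}=\frac{3nt^2}{6(1+n^2\Var\omega_i)}\ge\frac{3nt^2}{2nt\Omega\sqrt d+6(1+n^2\Var\omega_i)}.
\]
For equal edgelengths in $\R^3$ we have $\sigma^2=1/n$ and $\kappa=31/60$. Replace $t$ by $\kappa t$ in~\eqref{eq:kappa} and note that $\kappa^2/2>1/9$.
\end{proof}

\section{Chordal and angular distances to closure}\label{sec:distances}

Theorem~\ref{thm:main} and Lemma~\ref{lem:closure} already give tail bounds for both distances to closure. Matching the constant printed in~\cite[Corollary~19]{CCRS} takes a little more. That corollary has an exponent close to $-t^2$, whereas for unit edges, substituting the estimate $\dch\le\sqrt{2n}\norm{\gm}$ of~\cite{CCRS} into Theorem~\ref{thm:original} gives one close to $-t^2/4$. We reach the printed constant by sharpening the bound on $\vm$, using the standard device of averaging over a Gaussian vector (as in~\cite{HKZ}).

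\begin{lemma}\label{lem:gaussian}
For $\tau>0$, $\PP\big(\norm{\vm}\ge\tau\sqrt{1+1/d}\,\big)\le3e^{-\tau^2/\sigma^2}$.
\end{lemma}

\begin{proof}
Let $\vec g$ be a standard Gaussian vector in $\R^d$, independent of the walk. Its direction is uniform and independent of its length, and $\EE\norm{\vec g}^{2k}\ge d^k$ by Jensen's inequality. So $\EE\ip{\vec v}{\hat x_i}^{2k}\le d^{-k}\,\EE\ip{\vec v}{\vec g}^{2k}$ for every $\vec v\in\R^d$, while the odd moments vanish. Summing the exponential series gives $\EE e^{\ip{\vec v}{\hat x_i}}\le e^{\norm{\vec v}^2/(2d)}$, and hence
\[
\EE e^{\ip{\vec v}{\vm}}\le e^{\sigma^2\norm{\vec v}^2/(2d)}.
\]
Put $\vec v=\sigma^{-1}\sqrt{2d/(d+1)}\;\vec g$ and average over $\vec g$:
\[
\EE\exp\left(\frac{d\norm{\vm}^2}{(d+1)\sigma^2}\right)\le\EE\exp\left(\frac{\norm{\vec g}^2}{d+1}\right)=\left(\frac{d+1}{d-1}\right)^{d/2}.
\]
The right side equals $3$ at $d=2$. It decreases with $d$, since its logarithm is $\sum_{k\ge0}d^{-2k}/(2k+1)$. Now apply Markov's inequality.
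\end{proof}

\begin{proposition}\label{prop:arcsin}
For $0<\tau\le1/200$, with probability at least $1-4e^{-\tau^2/\sigma^2}$ we have $\norm{\gm}<1$ and $\arcsin\norm{\gm}<\tau/\kappa$.
\end{proposition}

\begin{proof}
Let $p=e^{-\tau^2/\sigma^2}$ and $a=\tau\sqrt{1+1/d}$. We may assume $p\le1/2$. By Lemmas~\ref{lem:gaussian} and~\ref{lem:walk}, we have $\norm{\vm}<a$ and $\norm{W}<2\tau$ outside an event of probability at most $3p+2p^2\le4p$. Since $1-\frac1{2d}\le\frac\tau a\le1$ and $\frac{\beta}{2d}\le\frac18$,
\[
\frac{\tau}{a}(\beta-2\tau-3a)\ge\beta-\frac{\beta}{2d}-5\tau\ge\beta-\frac18-\frac1{40}=\kappa>0.
\]
Proposition~\ref{prop:deterministic} now gives $\norm{\gm}<a/(\beta-2\tau-2a)<1$. Using $\arcsin r\le r/(1-r)$ on $[0,1)$, we conclude that $\arcsin\norm{\gm}<a/(\beta-2\tau-3a)\le\tau/\kappa$.
\end{proof}

\begin{corollary}\label{cor:distances}
Let $\ell=\sum w_i^2/\sum w_i$. Then
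\begin{align*}
\PP\big(\dang(\pmb x,\Pol(n,d,w))<t/\kappa\big)&\ge1-4e^{-t^2/\sigma^2}&&\text{for }0<t\le\tfrac1{200},\\
\PP\big(\dch(\pmb x,\Pol(n,d,w))<\ell t/\kappa\big)&\ge1-4e^{-t^2}&&\text{for }0<t\le\tfrac1{200\sigma}.
\end{align*}
In particular, for unit edges in $\R^3$ and $0<t\le\sqrt n/200$,
\[
\PP\big(\dch(\pmb x,\Pol(n,3,1))<t\big)\ge1-4e^{-t^2/4}.
\]
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:closure} with Proposition~\ref{prop:arcsin}. Take $\tau=t$ for the first bound. For the second, take $\tau=\sigma t$ and note that $\sigma(\sum w_i^2)^{1/2}=\ell$. For the third, $\ell=1$; replace $t$ by $\kappa t$ and use $\kappa^2=(31/60)^2>1/4$.
\end{proof}

The first bound implies~\cite[Corollary~21]{CCRS}, whose failure probability is at least $2d\exp(-\frac{13}{30}t^2/\sigma^2)$. Its version for unit edges in $\R^3$ follows on replacing $t$ by $\kappa t$.

The second bound implies~\cite[Corollary~19]{CCRS} whenever $\ell\le1$, since the failure probability there is at least $2de^{-t^2}$ and the range is $t<1/(200\sqrt2\,\sigma)$. This covers unit edges, and also arbitrary edgelengths scaled to total length one. That corollary is stated without the factor $\ell$, but some normalization is necessary: rescaling the $w_i$ rescales $\dch$ and leaves the $\omega_i$ unchanged.

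\section{The limiting distribution of the distance to closure}\label{sec:asymptotics}

Proposition~\ref{prop:deterministic} also reduces the limit law of~\cite{CCRS} to the ordinary central limit theorem. We write $O_P(a_n)$ for a quantity whose ratio to $a_n$ is bounded in probability.

\begin{proposition}[{\cite[Proposition 10]{CCRS}}]
For fixed $d\ge2$ and unit edges, $\dch(\pmb x,\Pol(n,d,1))$ converges in distribution as $n\to\infty$ to $\norm{\vec g}/\sqrt{d-1}$, where $\vec g$ is a standard Gaussian vector in $\R^d$. This is the Nakagami$\big(\frac d2,\frac d{d-1}\big)$ law.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:walk} and Proposition~\ref{prop:deterministic}, $\vm$, $W$ and $\gm$ are all $O_P(n^{-1/2})$. In particular, $\norm{\gm}<1$ with probability tending to $1$. In that case, every closed walk $\pmb z$ with unit edges satisfies
\[
\dch(\pmb x,\pmb z)^2=2n-2\sum\ip{\hat x_i-\gm}{\hat z_i}\ge2n\,(1-\Ad(\gm)),
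\]
with equality for the closed walk of Lemma~\ref{lem:closure}. (This optimality is~\cite[Theorem~8]{CCRS}.)

For $\norm{\vec y}\le1/2$, Taylor's theorem gives, uniformly in the edge cloud,
\[
\Ad(\vec y)=1-\ip{\vm}{\vec y}+\frac\beta2\norm{\vec y}^2+O\big(\norm{W}\norm{\vec y}^2+\norm{\vec y}^3\big).
\]
The quadratic part has minimum $1-\norm{\vm}^2/(2\beta)$, attained at $\vm/\beta$. The error is $O_P(n^{-3/2})$ at both $\vm/\beta$ and $\gm$, so the two minimum values agree to that order. Thus
\[
\dch(\pmb x,\Pol(n,d,1))^2=\frac{n\norm{\vm}^2}{\beta}+O_P(n^{-1/2}).
\]
Finally, $\sqrt n\,\vm$ converges in distribution to $\vec g/\sqrt d$, and $d\beta=d-1$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses very little about the directions. They need only be independent unit vectors with $\EE\hat x_i=\vec0$ and $\EE\hat x_i\hat x_i^T=\frac1dI_d$. The theorem therefore also holds for the simple random walk on $\mathbb Z^d$, although the closure of such a walk generally leaves the lattice.

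Since $t/(\beta-3t)$ takes every positive value, Theorem~\ref{thm:main} bounds the tail of $\norm{\gm}$ at every radius. Corollary~\ref{cor:distances}, on the other hand, still restricts $t$. It is conjectured in~\cite[Conjecture~20]{CCRS} that the chordal bound holds for all $t>0$, and we do not settle that question here.

\begin{thebibliography}{99}

\bibitem{Bach}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{CCRS}
J.~Cantarella, K.~Chapman, P.~Reiter, and C.~Shonkwiler.
Open and closed random walks with fixed edgelengths in $\R^d$.
arXiv:1806.00079, 2018. Statement numbers refer to the arXiv version.

\bibitem{Flory}
P.~J. Flory.
\emph{Statistical Mechanics of Chain Molecules}.
Interscience, New York, 1969.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
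\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem{KS}
O.~Kallenberg and R.~Sztencel.
Some dimension-free features of vector-valued martingales.
\emph{Probability Theory and Related Fields}, 88:215--247, 1991.

\bibitem{MS}
S.~Minsker and N.~Strawn.
The geometric median and applications to robust mean estimation.
arXiv:2307.03111, 2023.

\bibitem{OB}
D.~M. Ostrovskii and F.~Bach.
Finite-sample analysis of M-estimators using self-concordance.
arXiv:1810.06838, 2018.

\bibitem{Pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{The Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{RBD}
L.~Rosasco, M.~Belkin, and E.~De~Vito.
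On learning with integral operators.
\emph{Journal of Machine Learning Research}, 11:905--934, 2010.

\bibitem{Schoetz}
C.~Sch\"otz.
Variance inequalities for transformed Fr\'echet means in Hadamard spaces.
arXiv:2310.13668, 2023.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\end{thebibliography}

\end{document}
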